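\documentclass[sigconf,nonacm]{acmart}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\spara}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{The Poisson Barrier for Diverse Rule Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A rule set is easiest to read when each record is covered by a single rule, and recent methods therefore search for diverse rules with small overlap. We determine how small the overlap can be for three families of rules on independent features.

Let $a$ be the fraction of uncovered records. For itemset rules we prove an inequality that is tight for rules sharing no items. It implies that, if every rule has support at most $\varepsilon$, then at most a fraction $a\ln(1/a)+\varepsilon\le 1/e+\varepsilon$ of the records is covered exactly once. The number and the length of the rules are arbitrary. The same inequality holds for linear rules with nonnegatively correlated scores on Gaussian features. For rules with arbitrary conditions on at most $w$ independent discrete features, the value $a\ln(1/a)$ can be exceeded by $\eta$ only if one feature occurs in the first covering rule of an $\exp(-16w/\eta^2)$ fraction of the records.

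For rare itemset rules, and for short rules without a dominant feature, we also show that the number of covering rules asymptotically dominates a Poisson variable with the same coverage. The bound $a\ln(1/a)$ fails by an unbounded factor for general rare increasing events, so it cannot follow from correlation inequalities for such events.
\end{abstract}

\keywords{rule sets; overlap; correlation inequalities; anti-concentration; decision trees}

\maketitle

\section{Introduction}\label{sec:intro}

Rule sets are valued because a prediction comes with a reason, namely the rule that covers the record. The reason is less clear when several rules cover the same record. Lakkaraju et al.~\cite{ids} therefore made small overlap a design goal, and Zhang and Gionis~\cite{drs} pursued it by maximizing the Jaccard distances between the covers of the rules.

Decision trees have no overlap, but they obtain it from a rigid structure in which every rule tests the root feature. The hope behind diverse rule sets is to obtain small overlap without that structure. Zhang and Gionis observe that itemset rules are never perfectly disjoint, since all of them cover the complete itemset. This concerns only one record. It leaves open whether a well-designed rule set can cover most records while covering few of them twice.

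A toy example gives a baseline. Take many rules of small support on disjoint sets of independent items. The number of rules that cover a random record is close to a Poisson variable. If a fraction $a$ of the records is uncovered, then a fraction close to $a\ln(1/a)$ is covered exactly once. All Jaccard distances are close to $1$. Nevertheless, at $90\%$ coverage about $67\%$ of all records are covered more than once.

One might expect to improve on this baseline, which involves no optimization at all. We prove that on independent items no improvement is possible. The inequality is exact for finite rule sets, and we identify its equality cases. We call this limit the \emph{Poisson barrier}.

Rules with negations, intervals or categorical conditions can cross the barrier, as decision trees do. For short rules on independent features, we show that a tree accounts for essentially all of the gain. There is a decision tree, of depth independent of the number of rules and features, such that the records for which it finds no rule obey the barrier up to a small error.

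In more detail, we prove the following.
\begin{itemize}
\item For itemset rules on independent items, we give a sharp inequality between the uncovered and the uniquely covered fractions (Theorem~\ref{thm:exact}). This is our main result. For rules of small support, we extend it asymptotically to the probability of at most $m$ covering rules, for every fixed $m$ (Theorem~\ref{thm:dom}).
\item We prove the same sharp inequality for linear rules with nonnegatively correlated scores on Gaussian features (Theorem~\ref{thm:gauss}).
\item For rules of bounded length with arbitrary conditions on independent discrete features, we show that crossing the barrier requires a dominant feature (Theorem~\ref{thm:general}). The bounds here are exponential in the rule length.
\item We show that the barrier fails when single rules are replaced by unions of rules (Proposition~\ref{prop:unions}).
\end{itemize}

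Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} states the problem. Sections~\ref{sec:itemset}, \ref{sec:linear} and~\ref{sec:general} treat the three families of rules. Section~\ref{sec:limits} examines the assumptions, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related work}\label{sec:related}

\spara{Interpretable rule sets.}
The methods of Lakkaraju et al.~\cite{ids} and of Zhang and Gionis~\cite{drs} have approximation guarantees relative to the best selection from a list of candidates. Our bounds concern the best rule set in the whole rule space, however it is found.

\spara{Correlation inequalities.}
Itemset rules are increasing events, so they are positively correlated by Harris' inequality~\cite{harris}. Kahn~\cite{kahn} remarked on the difficulty of saying more than positive association about the joint law of increasing events. Gladkov~\cite{gladkov} obtained such a statement. If $a$ is the probability that no event occurs, $b$ the probability that at least two occur, and $c_i$ the probability that only the $i$-th occurs, then
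\[
ab\ge\sum_{i<j}c_ic_j .
\]
For rare events, this bounds $\sum_i c_i$ by $\sqrt2-1+o(1)$ and by $\sqrt{2a}+o(1)$. For itemset rules we replace these bounds by the optimal $1/e$ and $a\ln(1/a)$. Proposition~\ref{prop:unions} shows that the order $\sqrt a$ cannot be improved for general increasing events. Baron and Kahn~\cite{baronkahn} give a stochastic upper bound on the number of increasing events that occur disjointly. Our stochastic bounds are lower bounds, on the number of events that occur.

\spara{Anti-concentration and sensitivity.}
Two earlier results contain asymptotic special cases of our bound for itemsets. Fox, Kwan and Sauermann~\cite{fks} consider a polynomial with nonnegative coefficients and no constant term, evaluated at independent Bernoulli$(p)$ variables. They show that it takes any given nonzero value with probability at most $1/e+o(1)$ as $p\to0$. Scheder and Tan~\cite{schedertan} bound the average sensitivity of a monotone $k$-CNF in terms of its density. Their bound yields $(1+o(1))\,a\ln(1/a)$ when all items have probability $1/2$ and all rules have the same large length. Theorem~\ref{thm:exact} is exact and allows arbitrary item probabilities and rule lengths. Theorem~\ref{thm:dom} is proved by a standard two-round exposure, which reduces it to the rare-item setting of Fox et al.

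\spara{Gaussian maxima.}
Nazarov~\cite{nazarov} and Chernozhukov, Chetverikov and Kato~\cite{cck} bound the Gaussian surface area of convex sets and the density of Gaussian maxima. For nonnegative correlations, the proof of Theorem~\ref{thm:gauss} gives a density bound that is an equality for independent coordinates. Following entropy along Brownian motion, as that proof does, is a known technique; see Lehec~\cite{lehec}.

\spara{Unique covers and decision trees.}
Kahn, Saks and Smyth~\cite{kss} proved Rudich's conjecture. It states that, for some absolute constant $\delta>0$, if Boolean terms of length at most $w$ cover a $1-\delta$ fraction of the cube exactly once, then some variable occurs in the unique covering term of a $\delta/w$ fraction of the cube. Smyth~\cite{smyth} proved a related conjecture of Tardos on decision trees. The idea of repeatedly querying a heavy variable comes from this line of work. Corollary~\ref{cor:general} is a statement of the same kind on arbitrary finite product spaces. It has the optimal threshold $1/e$, but it weighs a feature by the first covering rule, and its dependence on $w$ is much weaker.

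\section{Problem formulation}\label{sec:problem}

A record $x=(x_1,\dots,x_n)$ is drawn at random. Its features are independent unless stated otherwise. A rule set is a finite list of events, called rules. A rule \emph{fires} on $x$, or \emph{covers} $x$, if the event occurs. Class labels play no role in overlap, so we omit them.

\spara{Coverage and overlap.}
Let $N$ be the number of rules that fire. We write
\[
a=\Pr(N=0),\qquad c=\Pr(N=1).
\]
The \emph{coverage} is $1-a$. The \emph{overlap} is $\Pr(N\ge2)=1-a-c$, the population version of the overlap metric of Zhang and Gionis~\cite{drs}. For a rule $r$, the \emph{support} $\pi_r$ is the probability that $r$ fires, and $c_r$ is the probability that $r$ is the only rule that fires. Thus $c=\sum_r c_r$.

\spara{The Poisson baseline.}
For $y\in(0,1]$ and an integer $m\ge0$, define
\[
\varphi(y)=y\ln\frac1y,\qquad
g_m(y)=y\sum_{j=0}^m\frac{(\ln(1/y))^j}{j!}.
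\]
Put $\varphi(0)=g_m(0)=0$, and $g_m(y)=1$ for $y>1$. A Poisson variable that equals $0$ with probability $a$ equals $1$ with probability $\varphi(a)$, and is at most $m$ with probability $g_m(a)$. Note that $\varphi\le1/e$ and $\varphi''(y)=-1/y$.

\begin{proposition}\label{prop:g}
Each $g_m$ is nondecreasing, concave and subadditive on $[0,\infty)$, and $g_m\le g_{m+1}$. If $m\ge1$, $0\le h<1$ and $0\le y\le1-h$, then
\begin{equation}\label{eq:g}
(1-h)\,g_m\Big(\frac{y}{1-h}\Big)+h\,g_{m-1}(y)\le g_m(y).
\end{equation}
\end{proposition}

\begin{proof}
On $(0,1)$ we have $g_m'(y)=(\ln(1/y))^m/m!$, which is nonnegative and nonincreasing. A concave function that vanishes at $0$ is subadditive, and $g_m\le g_{m+1}$ is immediate. Inequality~\eqref{eq:g} is trivial for $y=0$. For $y>0$, the tangent at $y$ bounds its first term by $(1-h)g_m(y)+hy\,g_m'(y)$. Now use $y\,g_m'(y)=g_m(y)-g_{m-1}(y)$.
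\end{proof}

\begin{problem}[Minimum overlap]\label{problem}
Given a family of rules, a support bound $\varepsilon$ and a coverage $1-a$, find the smallest overlap of a rule set from the family that has this coverage and all supports at most $\varepsilon$. The number of rules, the number of independent features and their distributions may be chosen freely.
\end{problem}

\spara{Discussion.}
The support bound excludes the trivial solution with one large rule. Small supports describe data that consist of many small subgroups, so that many rules are needed.

\section{Itemset rules}\label{sec:itemset}

In this section a record is a set of items, and item $v$ is present independently with probability $p_v$. A rule $r$ is a set of items, and it fires when $r\subseteq x$.

This model includes conjunctions of thresholds on independent numerical features, provided that each feature is always tested in the same direction. Indeed, suppose that a feature $X$ is tested at $t_1<t_2<\dots$, and put $t_0=-\infty$. Introduce independent items $z_j$ with probabilities $\Pr(X\ge t_j\mid X\ge t_{j-1})$. Replacing each test $X\ge t_j$ by the itemset $\{z_1,\dots,z_j\}$ preserves the joint law of the tests.

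Define the weight
\[
\psi(\pi)=\frac{\varphi(1-\pi)}{\pi}=1-\sum_{j\ge1}\frac{\pi^j}{j(j+1)},\qquad \psi(0)=1.
\]
It is decreasing on $[0,1]$ and satisfies $\psi(\pi)\ge1-\pi$.

\begin{theorem}\label{thm:exact}
Every set of itemset rules on independent items satisfies
\begin{equation}\label{eq:main}
\sum_r\psi(\pi_r)\,c_r\;\le\;a\ln\frac1a .
\end{equation}
If $0<p_v<1$ for all $v$, the rules are nonempty, and no rule contains another, then equality holds if and only if no two rules share an item.
\end{theorem}

We prove the theorem by a maximum principle in the item probabilities. The function to be maximized need not be convex in a single $p_v$. The key point is that a weighted sum of its second derivatives is nonnegative, with weights involving $\ln(1/p_v)$.

Suppose that all rules are nonempty and $p\in(0,1)^n$. Then $a>0$, because the empty record is uncovered. Write $\partial_v=\partial/\partial p_v$, and put
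\[
\ell_v=\ln\frac1{p_v},\qquad I_v=-\frac{p_v\,\partial_v a}{a}.
\]
The polynomial $a$ is multilinear in $p$, so $aI_v$ is the probability that $x$ is covered and $x\setminus\{v\}$ is not. This happens whenever exactly one rule fires and that rule contains $v$. Hence
\begin{equation}\label{eq:flux}
aI_v\ge\sum_{r\ni v}c_r .
\end{equation}

\begin{lemma}\label{lem:avg}
Suppose that all rules are nonempty and $p\in(0,1)^n$. For every rule $r$,
\[
\sum_{v\in r}\ell_v\Big(I_v-\frac{\pi_r}{1-\pi_r}\Big)\ge0 .
\]
The inequality is strict if no rule contains another and $r$ shares an item with another rule.
\end{lemma}

\begin{proof}
Let $L=\sum_{v\in r}\ell_v$, so that $\pi_r=e^{-L}$. For $t>0$, let $a(t)$ be the uncovered probability after $p_v$ is replaced by $p_v^t$ for each $v\in r$. By the chain rule, $a'(1)/a=\sum_{v\in r}\ell_vI_v$.

Generate the modified record as follows. Sample the items outside $r$ as usual, and start with all items of $r$ present. Throw $M\sim\mathrm{Poisson}(tL)$ independent darts. Each dart hits $v\in r$ with probability $\ell_v/L$ and removes it. The items of $r$ then survive independently with probabilities $e^{-t\ell_v}=p_v^t$.

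Let $b_j$ be the probability that the record is uncovered after $j$ darts. It does not depend on $t$, it is nondecreasing in $j$, and $b_0=0$. Therefore
\[
\frac{a(t)}{1-e^{-tL}}=\E[\,b_M\mid M\ge1\,].
\]
Given $M\ge1$, the probability of $M=j$ is proportional to $(tL)^j/j!$. So the derivative of the right side in $t$ is $\Cov(b_M,M\mid M\ge1)/t$. This is nonnegative, because $b_j$ is nondecreasing. Taking the logarithmic derivative of the left side at $t=1$ gives
\[
\frac{a'(1)}{a}\ge \frac{L\pi_r}{1-\pi_r},
\]
which is the claim.

The covariance is positive if $b_1<b_j$ for some $j$. Suppose that no rule contains another and that $r$ meets another rule $r'$. With positive probability, the present items outside $r$ are exactly $r'\setminus r$, the first dart hits $r\setminus r'$, and the first $|r|$ darts remove all of $r$. In this case $r'$ fires after one dart. After $|r|$ darts the record is a proper subset of $r'$, so it is uncovered. Thus $b_1<b_{|r|}$.
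\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $W_r$ be the probability that no other rule fires on $x\cup r$. It is a multilinear polynomial in the variables $p_v$ with $v\notin r$, and $c_r=\pi_rW_r$. So we must show that the continuous function
\[
G(p)=\sum_r\varphi(1-\pi_r)\,W_r-\varphi(a)
\]
is nonpositive on $[0,1]^n$. We use induction on $n$, and allow empty and repeated rules.

If there are no rules, then $a=1$ and $G=0$. If some rule is empty, then it has support $1$, we have $a=0$, and $W_r=0$ for every other rule. Again $G=0$. These cases include $n=0$, so assume that $n\ge1$ and that all rules are nonempty.

On the face $p_v=0$, the function $G$ is the function of the rule set obtained by deleting the rules that contain $v$. On the face $p_v=1$, it is the function of the rule set obtained by deleting $v$ from every rule. By induction, $G\le0$ on the boundary of the cube.

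In the interior, $G$ is smooth. Since $a$ is linear in $p_v$,
\[
p_v^2\,\partial_v^2\big(-\varphi(a)\big)=\frac{(p_v\,\partial_va)^2}{a}=aI_v^2 .
\]
If $v\notin r$, then $\varphi(1-\pi_r)W_r$ is linear in $p_v$. If $v\in r$, then $W_r$ does not depend on $p_v$ and $\pi_r$ is proportional to $p_v$, so
\[
p_v^2\,\partial_v^2\big(\varphi(1-\pi_r)W_r\big)
=-\frac{\pi_r^2W_r}{1-\pi_r}=-c_r\,\frac{\pi_r}{1-\pi_r}.
\]
Let $\mathcal L=\sum_v\ell_v\,p_v^2\,\partial_v^2$. Inequality~\eqref{eq:flux} gives $aI_v^2\ge I_v\sum_{r\ni v}c_r$. Together with Lemma~\ref{lem:avg}, this yields
\begin{equation}\label{eq:sub}
\mathcal LG\;\ge\;\sum_r c_r\sum_{v\in r}\ell_v\Big(I_v-\frac{\pi_r}{1-\pi_r}\Big)\;\ge\;0 .
\end{equation}
For $\eta>0$, the function $G_\eta=G+\eta\sum_vp_v^2$ satisfies $\mathcal LG_\eta>0$ in the interior. It therefore has no interior maximum, and so $G\le G_\eta\le\eta n$ on the cube. Letting $\eta\to0$ proves~\eqref{eq:main}.

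It remains to treat equality under the additional assumptions. If no two rules share an item, then $a=\prod_r(1-\pi_r)$ and $W_r=a/(1-\pi_r)$, so $G(p)=0$. Now suppose that $r$ meets another rule. We have $c_r>0$, because the record $x=r$ is covered only by $r$. By Lemma~\ref{lem:avg} and~\eqref{eq:sub}, $\mathcal LG(p)>0$. Thus $p$ is not a maximum point of $G$, and $G(p)<0$.
\end{proof}

The theorem solves Problem~\ref{problem} for itemset rules, exactly when $a$ is a power of $1-\varepsilon$, and asymptotically as $\varepsilon\to0$ for every fixed $a\in(0,1)$.

\begin{corollary}\label{cor:overlap}
If itemset rules on independent items have supports at most $\varepsilon<1$, then
\[
c\le\frac{\varphi(a)}{\psi(\varepsilon)}
\qquad\text{and}\qquad
c\le\varphi(a)+\varepsilon\le\frac1e+\varepsilon .
\]
For $a=(1-\varepsilon)^k$, the first bound is attained by $k$ rules of support $\varepsilon$ that share no items.
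\end{corollary}

\begin{proof}
Use $\psi(\pi_r)\ge\psi(\varepsilon)\ge1-\varepsilon$ and $c\le1$ in Theorem~\ref{thm:exact}.
\end{proof}

For example, coverage $0.9$ forces overlap at least $0.669-\varepsilon$, and coverage $0.99$ forces overlap at least $0.943-\varepsilon$.

The bound extends to every positive value of a weighted vote of the rules. The next corollary generalizes the theorem of Fox et al.~\cite{fks}: only the monomials need to be rare, not the variables.

\begin{corollary}\label{cor:score}
Give positive weights to itemset rules of support at most $\varepsilon$ on independent items. Let $f(x)$ be the total weight of the rules that fire. Then $\Pr(f(x)=s)\le1/e+\varepsilon$ for every $s>0$.
\end{corollary}

\begin{proof}
For a record $y$ with $f(y)=s$, let $V(y)$ be the union of the rules that fire on $y$. The distinct sets $V(y)$ form a new rule set with supports at most $\varepsilon$. Suppose that $f(x)=s$ and $V(y)\subseteq x$. Every original rule that fires on $y$ then fires on $x$. Since the weights are positive, the same rules fire on both records, and $V(y)=V(x)$. So exactly one new rule fires on $x$, and Corollary~\ref{cor:overlap} applies.
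\end{proof}

A limited amount of dependence does not remove the barrier. The next corollary covers latent-class models. Here $H$ is Shannon entropy in nats.

\begin{corollary}\label{cor:latent}
Suppose that the items are independent given a discrete variable $Z$. Let each rule be an itemset together with an arbitrary condition on $Z$, and let all supports be at most $\varepsilon\in(0,1)$. Then
\[
c\le\varphi(a)+\sqrt\varepsilon+\frac{2H(Z)}{\ln(1/\varepsilon)} .
\]
\end{corollary}

\begin{proof}
By Markov's inequality, the values $z$ with $\Pr(Z=z)<\sqrt\varepsilon$ have total probability at most $2H(Z)/\ln(1/\varepsilon)$. Given any other value, all conditional supports are at most $\sqrt\varepsilon$. Apply Corollary~\ref{cor:overlap} conditionally, and use that $\varphi$ is concave and nonnegative.
\end{proof}

We next compare the rest of the distribution of $N$ with the Poisson baseline.

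\begin{theorem}\label{thm:dom}
If itemset rules on independent items have supports at most $\varepsilon$, then for every integer $m\ge0$ and every $\eta>0$,
\[
\Pr(N\le m)\le(1+\eta)^m g_m(a)+m\,\varepsilon^{\eta}.
\]
In particular, $\Pr(N\le m)\le g_m(a)+o(1)$ for fixed $m$ as $\varepsilon\to0$, uniformly over rule sets and item probabilities.
\end{theorem}

\begin{proof}
Put $\kappa=1+\eta$. First consider any list of nonempty rules on items with probabilities $q_v\le\eta/\kappa$, so that $1/(1-q_v)\le\kappa$. We claim that $\Pr(N\le m)\le\kappa^mg_m(a)$ for all $m$. This is clear if $m=0$ or if there are no items. We use induction on the number of items, and condition on one item $v$.

If $\{v\}$ is not a rule, then both conditional rule sets consist of nonempty rules. The claim follows from the concavity of $g_m$.

If $\{v\}$ is a rule, let $N_0$ count the firing rules that avoid $v$, and let $a_0=\Pr(N_0=0)=a/(1-q_v)$. We have $N=N_0$ when $v$ is absent and $N\ge N_0+1$ when it is present. Hence
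\[
\Pr(N\le m)\le(1-q_v)\,\kappa^mg_m(a_0)+q_v\,\kappa^{m-1}g_{m-1}(a_0).
\]
Concavity gives $g_{m-1}(a_0)\le\kappa\,g_{m-1}(a)$, and~\eqref{eq:g} proves the claim.

For the general case, form $x'\subseteq x$ by keeping each present item $v$ independently with probability $p_v^\eta$. A rule that fires on $x$ also fires on $x'$ with conditional probability $\pi_r^\eta$. Therefore
\[
\Pr\big(N(x)\le m\text{ and }x'\text{ is covered}\big)\le m\,\varepsilon^\eta .
\]
Given $x'$, the items absent from $x'$ belong to $x$ independently, with probabilities
\[
q_v=\frac{p_v-p_v^{\kappa}}{1-p_v^{\kappa}}\le\frac\eta\kappa .
\]
The inequality is equivalent to $\kappa p_v\le\eta+p_v^\kappa$, which is the weighted AM--GM inequality. If $x'$ is uncovered, the remaining rules $r\setminus x'$ are nonempty, and the claim applies to them. Averaging over $x'$ and using the concavity of $g_m$ finishes the proof.
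\end{proof}

\section{Linear rules}\label{sec:linear}

The argument for Theorem~\ref{thm:exact} has a continuous counterpart. Let $x$ be a standard Gaussian vector in $\mathbb R^n$. A \emph{linear rule} $r$ has a unit vector $u_r$ and a threshold $t_r$, and fires when its score $\langle u_r,x\rangle$ is at least $t_r$.

\begin{theorem}\label{thm:gauss}
Inequality~\eqref{eq:main} holds for every set of linear rules on standard Gaussian features such that $\langle u_r,u_{r'}\rangle\ge0$ for all $r,r'$. It is an equality when the vectors $u_r$ are orthogonal.
\end{theorem}

\begin{proof}
Orthogonal vectors give independent rules, and equality follows as in Theorem~\ref{thm:exact}. For the inequality, we may assume that the rules are distinct. Indeed, a repeated rule has $c_r=0$, and deleting one copy preserves $a$ and does not decrease any other $c_{r'}$. The hyperplanes $H_r=\{x:\langle u_r,x\rangle=t_r\}$ are then distinct.

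Let $x$ now have mean $y$ and covariance $s$ times the identity, where $s>0$. Let $W_r$ be the probability that no rule other than $r$ fires on the orthogonal projection of $x$ onto $H_r$. If $r$ fires on $x$, this projection does not increase any other score. The projection is also independent of $\langle u_r,x\rangle$. Hence $c_r\le\pi_rW_r$, and it suffices to prove $G(0,1)\le0$ for
\[
G(y,s)=\sum_r\varphi(1-\pi_r)\,W_r-\varphi(a).
\]

The functions $a$, $\pi_r$ and $W_r$ are Gaussian convolutions of indicators. They are therefore smooth and annihilated by $\mathcal H=\frac12\Delta_y-\partial_s$. We have $\pi_r<1$. We also have $a>0$, because all points near $-K\sum_ru_r$ are uncovered for large $K$. The gradient $\nabla\pi_r$ is a positive multiple of $u_r$, and $\nabla W_r$ is orthogonal to $u_r$. Thus
\begin{equation}\label{eq:heat}
2\mathcal HG=\frac{|\nabla a|^2}{a}-\sum_rW_r\,\frac{|\nabla\pi_r|^2}{1-\pi_r}.
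\end{equation}

The uncovered region is a polyhedron. Its facet in $H_r$ has outer normal $u_r$ and Gaussian surface measure $W_r|\nabla\pi_r|$. By the divergence theorem,
\begin{equation}\label{eq:grad}
\nabla a=-\sum_rW_r\nabla\pi_r .
\end{equation}

Fix $r$, put $X=\langle u_r,x\rangle$, and let $b(X)$ be the conditional probability that no other rule fires. The function $b$ is nonincreasing, and it does not change when $y$ moves along $u_r$. Moreover,
\[
\frac{a}{1-\pi_r}=\E[\,b(X)\mid X<t_r\,].
\]
The derivative of the right side along $u_r$ is $\Cov(b(X),X\mid X<t_r)/s$, which is nonpositive. Therefore
\[
-\frac{\langle\nabla\pi_r,\nabla a\rangle}{a}\ge\frac{|\nabla\pi_r|^2}{1-\pi_r}.
\]
Multiply by $W_r$ and sum over $r$. With~\eqref{eq:heat} and~\eqref{eq:grad}, this gives $\mathcal HG\ge0$.

Let $B_t$ be a standard Brownian motion. By It\^o's formula, $G(B_t,1-t)$ is a bounded submartingale on $[0,1)$. As $t\to1$, the martingales $a(B_t,1-t)$ and $\pi_r(B_t,1-t)$ converge almost surely to values in $\{0,1\}$. So $G(B_t,1-t)\to0$, and $G(0,1)\le0$.
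\end{proof}

The bounds of Corollary~\ref{cor:overlap} therefore hold for these rules too.

The proof also bounds the density of the largest score. Let $F$ be its distribution function, and let $F_1$ be the standard normal distribution function. With all thresholds equal to $t$, we have $F'(t)=F_1'(t)\sum_rW_r$. Hence $G(0,1)\le0$ reads
\[
\frac{F'(t)}{\varphi(F(t))}\le\frac{F_1'(t)}{\varphi(F_1(t))}.
\]
Equivalently, for standard normal scores with nonnegative correlations, the effective number of independent scores, $\ln F(t)/\ln F_1(t)$, is nondecreasing in the threshold.

\section{Short rules with arbitrary conditions}\label{sec:general}

We now drop monotonicity. The features are independent and take values in arbitrary finite sets. A rule is any event determined by a specified nonempty set of features. The size of that set is the \emph{length} of the rule. Conjunctions of interval conditions on numerical features are included, since finitely many intervals cut each feature into finitely many cells.

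Fix any order of the rules and an integer $m\ge1$. Let $T(x)$ be the set of features used by the first $m$ rules that fire on $x$, or by all firing rules if there are fewer than $m$. The \emph{load} of a feature $v$ is $\Pr(v\in T(x))$. For $m=1$, it is the fraction of records whose prediction comes from a rule that uses $v$, when conflicts are resolved by the order. The root feature of a decision tree has load $1$.

The \emph{greedy tree} reads the features one at a time. Let $\F_t$ be the information available after $t$ reads. The next feature is an unread feature $v$ that maximizes $\Pr(v\in T(x)\mid\F_t)$, with ties broken by index. We denote this maximum by $\theta_t$. A rule is \emph{certified} once all its features have been read and it fires.

\begin{theorem}\label{thm:general}
Consider any ordered rule set on independent finite-valued features. Let $m\ge1$, $w\ge\E|T(x)|$ and $0<\delta<1$.
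\begin{enumerate}
\item[(a)] For an integer $Q\ge1$, let $U_Q$ be the event that the first $Q$ reads of the greedy tree certify no rule. Then
\[
\Pr(N\le m,\;U_Q)\le g_m(a)+m\,g_{m-1}(\delta)+\frac{2w}{\delta\ln(Q+1)} .
\]
\item[(b)] If all loads are at most $\theta\in(0,\delta)$, then
\[
\Pr(N\le m)\le g_m(a)+m\,g_{m-1}(\delta)+\frac{2w}{\delta\ln(\delta/\theta)} .
\]
\end{enumerate}
\end{theorem}

For fixed $m$ and bounded rule length, part (b) gives $\Pr(N\le m)\le g_m(a)+o(1)$ as the largest load tends to $0$.

The proof cuts the reads into phases. Apart from the first, each phase reads features of total load at most $\delta$, measured at its start. A rule found during such a phase cannot do much to prevent other rules from firing. The difficulty is to find suitable starting times, because conditional loads become large just before a rule is certified. Algorithm~\ref{alg:phases} finds them with a counter. It is used only in the analysis.

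\begin{algorithm}
\small
\caption{Cutting the greedy reads into phases}\label{alg:phases}
\begin{algorithmic}[1]
\State $R\gets Q$; start the first phase
\For{$t=0,\dots,n-1$}
  \If{$2R\,\theta_t\le\delta$}
    \State $R\gets2R$; end the current phase and start a new one
  \EndIf
  \State read the next feature of the greedy tree; $R\gets R-1$
  \If{$R=0$}
    \State end the current phase and \textbf{abort}
  \EndIf
\EndFor
\State end the current phase
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:phases}
The first phase reads at most $Q$ features. If any later phase starts at time $s$ and reads the set $Y$, then $|Y|\,\theta_s\le\delta$. The algorithm aborts with probability at most $2w/(\delta\ln(Q+1))$.
\end{lemma}

\begin{proof}
The number of reads in a phase is at most the value of the counter at its start. This gives the first two statements.

An iteration that doubles the counter changes it from $R$ to $2R-1\ge R$. Any other iteration decreases it by one. So if the algorithm aborts, then for each $R\in\{1,\dots,Q\}$ some iteration began with the value $R$ and did not double it. In that iteration $\theta_t>\delta/(2R)$. Hence an abort implies
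\[
\sum_t\theta_t>\frac\delta2\sum_{R=1}^Q\frac1R\ge\frac\delta2\ln(Q+1).
\]
On the other hand, $\theta_t$ is the conditional probability that the next feature lies in $T(x)$. No feature is read twice, so $\E\sum_t\theta_t\le\E|T(x)|\le w$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $D_t$ be the set of rules certified after $t$ reads, and put
\[
a_t=\Pr(\text{no rule outside }D_t\text{ fires}\mid\F_t),\qquad j_t=m-|D_t| .
\]
With $\beta=g_{m-1}(\delta)$, define
\[
Z_t=\begin{cases}g_{j_t}(a_t)+j_t\,\beta&\text{if }j_t\ge0,\\0&\text{otherwise.}\end{cases}
\]
Then $Z_0=g_m(a)+m\beta$. After all $n$ reads we have $a_n=1$, so $Z_n\ge1$ whenever $N\le m$.

The phase boundaries are stopping times. Consider a phase that runs from time $s$ to time $s'$, and whose set $Y$ of features always satisfies $|Y|\,\theta_s\le\delta$. We claim that
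\begin{equation}\label{eq:super}
\E[Z_{s'}\mid\F_s]\le Z_s .
\end{equation}
Condition on $\F_s$ throughout, and write $j=j_s$. Call the phase \emph{active} if it certifies a new rule, and let $h$ be the probability that it is active. In an active phase some rule outside $D_s$ fires. In an inactive phase $D_{s'}=D_s$. Therefore
\begin{equation}\label{eq:mart}
\E\big[a_{s'}\,\mathbf 1\{\text{inactive}\}\big]=a_s .
\end{equation}
If $j<0$, both sides of~\eqref{eq:super} vanish. If $j=0$, then~\eqref{eq:super} follows from~\eqref{eq:mart}. So assume $j\ge1$.

We first show that $a_{s'}\le a_s+\delta$ for every outcome of the phase. Fix an outcome, that is, the set $Y$ and the values read on it. Let $E_Y$ be the event that every firing rule outside $D_s$ uses a feature of $Y$. Every rule in $D_{s'}\setminus D_s$ uses such a feature. Hence $a_{s'}$ is at most the probability of $E_Y$ given the outcome.

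The event $E_Y$ depends only on features outside $Y$, whereas the outcome is determined by the values on $Y$. By independence, conditioning on the outcome does not change the probability of $E_Y$. If $E_Y$ occurs, then either no rule outside $D_s$ fires, or the first one that fires uses a feature of $Y$. Since $|D_s|\le m-1$, that rule is among the first $m$ firing rules, and so $T(x)$ meets $Y$. Thus
\[
a_{s'}\le a_s+\sum_{v\in Y}\Pr(v\in T(x)\mid\F_s)\le a_s+\delta .
\]

After an active phase, Proposition~\ref{prop:g} now gives
\[
Z_{s'}\le g_{j-1}(a_s+\delta)+(j-1)\beta\le g_{j-1}(a_s)+j\beta .
\]
This proves~\eqref{eq:super} if $h=1$. If $h<1$, apply Jensen's inequality to the inactive outcomes, using~\eqref{eq:mart}. We obtain
\[
\E Z_{s'}\le(1-h)\,g_j\Big(\frac{a_s}{1-h}\Big)+h\,g_{j-1}(a_s)+j\beta .
\]
By~\eqref{eq:g}, the right side is at most $Z_s$. This proves~\eqref{eq:super}.

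For part (b), take $Q=\lfloor\delta/\theta\rfloor$. Then every phase, including the first, satisfies $|Y|\,\theta_s\le\delta$. There are at most $n+1$ phases, so the final value of $Z$ has expectation at most $Z_0$. Since $Z\ge0$,
\[
\Pr(N\le m,\text{ no abort})\le g_m(a)+m\beta .
\]
Add the probability of an abort from Lemma~\ref{lem:phases}, and use $Q+1\ge\delta/\theta$.

For part (a), set $Z$ to $0$ permanently if the first phase is active. Inequality~\eqref{eq:super} then holds for the first phase as well, because the bound on $|Y|\,\theta_s$ was used only for active outcomes. On the event $U_Q$ the first phase is inactive. The same argument therefore bounds $\Pr(N\le m,\,U_Q)$.
\end{proof}

\begin{corollary}\label{cor:general}
Consider an ordered set of rules of length at most $w$ on independent finite-valued features, and let $0<\eta<1$.
\begin{enumerate}
\item[(a)] There is a decision tree that reads at most $\exp(8w/\eta^2)$ features of each record and has the following property. The records that are covered exactly once, but for which the tree certifies no rule, have probability at most $\varphi(a)+\eta$.
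\item[(b)] If $c\ge\varphi(a)+\eta$, and in particular if $c\ge1/e+\eta$, then some feature is used by the first firing rule with probability at least $\exp(-16w/\eta^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $m=1$, and note that $g_1(a)=a+\varphi(a)$ and $g_0(\delta)=\delta$. For (a), use Theorem~\ref{thm:general}(a) with $\delta=\eta/2$ and $Q=\lfloor\exp(8w/\eta^2)\rfloor$. The event $N=0$ is contained in $U_Q$, so $a$ can be subtracted from both sides.

For (b), let $\theta$ be the largest load. It is positive because $c>0$, and we may assume $\theta<1$. Put $\delta=2\sqrt{w/\ln(1/\theta)}$. Since $\theta\ln(1/\theta)\le4w$, we have $\delta\ge\sqrt\theta$, and so $\ln(\delta/\theta)\ge\frac12\ln(1/\theta)$. If $\delta<1$, Theorem~\ref{thm:general}(b) gives $c\le\varphi(a)+2\delta$. If $\delta\ge1$, this bound is trivial. Hence $2\delta\ge\eta$, which is the claim.
\end{proof}

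The threshold $\varphi(a)$ in part (b) is optimal. Many independent rules of equal small support approach it while all loads tend to $0$.

\section{Limits of the barrier}\label{sec:limits}

\spara{Independence.}
Encode a uniform categorical feature with $k$ values by one-hot items. The $k$ single-item rules have support $1/k$ and cover every record exactly once. So Theorem~\ref{thm:exact} fails for dependent items. Independent categorical features are covered by Theorem~\ref{thm:general} instead, and this example has a feature of load $1$. For the same reason, our results do not contradict the small overlaps measured on binned, correlated data~\cite{drs}.

\spara{Negation.}
The paths of a complete decision tree on $w$ fair bits have support $2^{-w}$ and no overlap. So once negation is allowed, small supports are not enough, and a condition such as small load is needed.

\spara{Rule length.}
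Corollary~\ref{cor:general}(b) is informative when short rules can be rare, as with rare items, narrow intervals or features with many values. It says nothing for fair binary features. There, the first satisfiable rule already gives its features load at least $2^{-w}$.

\spara{Unions of rules.}
In multi-class classification, one may wish to count the classes that fire instead of the rules. A class is a union of itemset rules, so it can be any increasing event. The barrier does not extend to this setting.

\begin{proposition}\label{prop:unions}
For all $\lambda>0$ and $\varepsilon>0$, there are increasing events on independent items, each of probability at most $\varepsilon$, with the following property. The probabilities $a$ and $c$ that none and exactly one of them occur satisfy
\[
\big|a-1+(1+\lambda)e^{-\lambda}\big|\le\varepsilon,\qquad \big|c-\lambda e^{-\lambda}\big|\le\varepsilon .
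\]
Consequently, $c/\varphi(a)$ is unbounded for rare increasing events.
\end{proposition}

\begin{proof}
Take $M$ groups of $k$ items, each present with probability $\Lambda/k$. For each item $v$, let $A_v$ be the event that $v$ is present and every group other than its own has at least two present items. This event is increasing and has probability at most $\Lambda/k$.

Call a group \emph{thin} if it has at most one present item. If no group is thin, at least two events occur. If two or more groups are thin, none occurs. If exactly one group is thin, the number of events that occur is the number of present items in that group.

Put $M=\lceil\lambda e^{\Lambda}/\Lambda\rceil$, let $k\to\infty$, and then let $\Lambda\to\infty$. The expected number of empty groups tends to $0$. The number of groups with exactly one present item tends to a Poisson variable with mean $\lambda$. This gives the stated values of $a$ and $c$. As $\lambda\to0$, these values are asymptotic to $\lambda^2/2$ and $\lambda$, respectively. So $c$ can be asymptotic to $\sqrt{2a}$.
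\end{proof}

\section{Conclusion}\label{sec:conclusion}

On independent items, rare itemset rules cannot overlap appreciably less than rules that share no items, at the same coverage. Theorem~\ref{thm:exact} gives the exact form of this statement, and the same inequality holds for Gaussian linear rules with nonnegatively correlated scores. Short rules with arbitrary conditions on independent discrete features can do better only by relying on a dominant feature, and a tree of bounded depth accounts for the gain.

Two questions remain open. The first is whether the exponential dependence on $w$ in Corollary~\ref{cor:general} can be made polynomial, as it is in the theorem of Kahn, Saks and Smyth when $c$ is close to $1$. The second is whether the bound $c\le1/e+o(1)$ holds for all rare increasing events. Proposition~\ref{prop:unions} rules out the bound $a\ln(1/a)$ for such events, but its limiting values of $c$ do not exceed $1/e$.

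\end{document}
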